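# Lifted Markov chains that converge in finitely many steps, and the number of copies they need

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of minimizing the reduced spectral radius of a lifted Markov chain on a graph, and ask when the minimum is zero. Let the reversal and rejection probabilities of the Diaconis–Holmes–Neal sampler depend on position. Then, for every positive log-concave target on a path with $n$ vertices, the sampler can be made exactly stationary after $2n-1$ steps from every initial state. For the uniform target on any connected graph with $n$ vertices, the least number of copies per vertex that permits convergence in finite time lies between $(\Delta^*-3)/(32\log_2 2n)$ and $2\Delta^*$, where $\Delta^*$ is the smallest maximum degree of a spanning tree. We also give upper and lower bounds for arbitrary positive targets. In continuous time we obtain a one-dimensional zig-zag process that converges to the Gaussian faster than any exponential from each starting point. We also obtain bounded jump rates that give the Goldstein–Taylor model on the circle arbitrarily large spectral gaps, contrary to a theorem stated by Dietert and Evans.

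*MSC:* 60J10; 60J22; 15B51; 05C05

*Keywords:* Diaconis–Holmes–Neal sampler; Markov chain optimization; Lifting; Finite convergence time; Zig-zag process

## 1. Introduction

Many Markov chains on a given graph have the same stationary distribution, and one would like to know which converges fastest. The asymptotic rate of a chain with transition matrix $K$ is governed by its *reduced spectral radius* $\rho^R(K)$, the largest modulus among the eigenvalues left when one copy of the eigenvalue 1 is removed. Over reversible chains, minimizing $\rho^R$ is a semidefinite program [6]. Its value is controlled by the vertex conductance of the graph [17], and for the uniform distribution on a path with $n$ vertices it is $\cos(\pi/n)$ [5].

Nonreversible chains can do better, particularly if each vertex is split into several copies. Diaconis, Holmes and Neal [10] showed that two copies reduce the mixing time on the path from order $n^2$ to order $n$. Chen, Lovász and Pak [9] developed a general theory of such lifts. Gade and Overton [13] then took up the minimization of $\rho^R$ for the sampler of [10]. The best constant reversal probability gives

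$$\rho^R=\sqrt{\frac{1-\sin(\pi/n)}{1+\sin(\pi/n)}}=1-\frac{\pi}{n}+O(n^{-2}), \tag{1.1}$$

and they gave evidence that letting this probability vary with position brings no improvement, at least locally. Further spectral computations for lifted paths appear in [18]. For the continuous analogue on a circle, Dietert and Evans [11] state that a constant rate is globally optimal.

There are also indications in the opposite direction. Castro and Cox [8] found that the damping $1/x$ brings a string with fixed ends to rest in finite time; see also [12]. Their example suggested our construction. Related phenomena are perfect shuffling by finitely many lazy adjacent swaps [1] and nilpotent overrelaxation for tridiagonal systems [14]. Markov chains with $\rho^R=0$ were studied in [7], and Mehta and Schulman [16] constructed doubly stochastic ones with poor edge expansion, but these need not move on a prescribed graph. Exact averaging on a prescribed graph is possible with time-varying matrices [15]. Apers, Sarlette and Ticozzi [2] converted a schedule of stochastic matrices into a time-homogeneous lift that reaches the target exactly. That lift is reducible, must be specially initialized, and has of order $n^2$ times the diameter many states.

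We now state the problem. Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, and let $p$ be a strictly positive probability distribution on $V$. A *$k$-lift* of $(G,p)$ is a stochastic matrix $K$ on a finite set $\mathcal X$ with the following properties:

- each state lies over one vertex, and at most $k$ states lie over any vertex;
- $K(x,y)>0$ only if $x$ and $y$ lie over equal or adjacent vertices;
- $K$ has a strictly positive stationary distribution $w$ that gives total mass $p(v)$ to the states over $v$.

As in [6], and unlike [9], the flows across edges are not prescribed.

We call a stochastic matrix of order $N$ *exact* if its characteristic polynomial is $\lambda^{N-1}(\lambda-1)$, that is, if $\rho^R=0$. Such a matrix is nilpotent on the row vectors with sum zero, so the chain is stationary after $N-1$ steps from every initial state. Conversely, convergence in finite time from every state implies exactness. An exact lift is irreducible, because $w>0$. Let $m(G,p)$ be the least $k$ for which an exact $k$-lift exists.

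In Section 2 we add $n-1$ rejection probabilities to the $n$ parameters of [13] and show that the optimal value drops to zero. The same two-step sampler can be made exact for every log-concave target. In Section 3 we construct exact lifts for every graph and every positive target. The number of copies is bounded whenever the degrees and the ratio $\max p/\min p$ are bounded. In Section 4 we prove lower bounds and reach our main result, Theorem 3. For the uniform target it determines $m(G,p)$ within a factor $O(\log n)$ on every graph, and it shows that far fewer copies force $\rho^R$ close to 1. Section 5 treats continuous time.

Our constructions use global information about $p$, so they describe what lifts can achieve and are not algorithms for an intractable target. We make no claim about the conjectures of [13], which concern the family without rejections.

## 2. The $(2n-1)$-parameter optimization problem

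Let $G$ be the path on $\{1,\dots,n\}$, with states $(-,j)$ and $(+,j)$ over $j$. Following the two-step description in [10], we form one transition as follows.

1. Propose to exchange $(+,j)$ with $(-,j+1)$, and reject with probability $y_j$. The states $(-,1)$ and $(+,n)$ do not move.
2. At the resulting position $j$, change the sign with probability $1-x_j$.

The transition matrix $K(\mathbf x,\mathbf y)$ is doubly stochastic for all $\mathbf x\in[0,1]^n$ and $\mathbf y\in[0,1]^{n-1}$. For $\mathbf y=0$ it is the $n$-parameter chain of [13], up to the numbering of states and parameters.

Number $(-,j)$ as $2j-1$ and $(+,j)$ as $2j$. Then

$$K=(S_2S_4\cdots S_{2n-2})(S_1S_3\cdots S_{2n-1}), \tag{2.1}$$

where $S_i$ moves mass only between $i$ and $i+1$. For a general target, a *Diaconis–Holmes–Neal sampler* will mean a lift of the form (2.1) in which each $S_i$ is reversible with respect to $w$. The two copies of a vertex may have different masses.

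Let $w=(w_1,\dots,w_N)$ be a positive probability vector with $N\ge2$. Put $W_0=0$, $W_i=w_1+\dots+w_i$ and $h_i=w_i/W_i$. When $h_1\ge\dots\ge h_N$, we can define a stochastic matrix $S_i$, equal to the identity outside $\{i,i+1\}$, by

$$S_i(i,i+1)=\frac{h_{i+1}}{h_i},\qquad S_i(i+1,i)=1-h_{i+1}. \tag{2.2}$$

The flow in each direction is $W_ih_{i+1}$, so $S_i$ is reversible with respect to $w$. Let $L_t$ be the product of the commuting matrices $S_i$ with $i\equiv t \pmod 2$.

**Lemma 1.** *If $h_1\ge\dots\ge h_N$, then every row of $L_1L_2\cdots L_{2N-3}$ equals $w$.*

**Proof.** Describe a probability vector $\mu$ by the ratios $g_i=(\mu_1+\dots+\mu_i)/W_i$. Then $g_N=1$, and $\mu=w$ precisely when every $g_i$ is 1. Applying $S_i$ changes only the $i$th partial sum, which becomes

$$W_ig_i-\frac{h_{i+1}}{h_i}\mu_i+(1-h_{i+1})\mu_{i+1}.$$

Substitute $\mu_i=w_ig_i+W_{i-1}(g_i-g_{i-1})$ and $\mu_{i+1}=W_{i+1}g_{i+1}-W_ig_i$. The new value of $g_i$ is

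$$g_{i+1}-\frac{h_{i+1}W_{i-1}}{w_i}\,(g_i-g_{i-1}), \tag{2.3}$$

where the second term is absent for $i=1$.

Now apply $L_1,L_2,\dots$ in turn. We claim that if $t\ge i$ and $t\equiv i\pmod2$, then $L_t$ replaces $g_i$ by $g_{i+1}$. For $i=1$ this is (2.3). For $i>1$, induction shows that $L_{t-1}$ replaced $g_{i-1}$ by $g_i$, while leaving $g_i$ unchanged. The second term of (2.3) therefore vanishes when $L_t$ is applied, which proves the claim.

Since $g_N=1$ at all times, $g_{N-1}=1$ from time $N-1$ on. By downward induction, $g_i=1$ from time $2N-2-i$ on. At time $2N-3$ all the ratios equal 1. □

For uniform $w$, the matrix $S_i$ is a swap with probability $i/(i+1)$. These probabilities also occur in the perfect shuffles of Angel and Holroyd [1], from which the uniform case of the lemma can be deduced.

**Theorem 1.** *Let $p$ be a positive distribution on the path whose partial sums $F_j=p(1)+\dots+p(j)$ satisfy $F_j^2\ge F_{j-1}F_{j+1}$ for $1<j<n$. This holds for every log-concave $p$. Then some Diaconis–Holmes–Neal sampler for $p$ is exactly stationary after $2n-1$ steps from every initial state.*

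*In particular, the global minimum of $\rho^R(K(\mathbf x,\mathbf y))$ is zero, and it is attained at*

$$x_j=\frac1{2j},\qquad y_j=\frac1{2j+1}. \tag{2.4}$$

**Proof.** If $p$ is log-concave, then $F_j/p(j)=\sum_{i=0}^{j-1}p(j-i)/p(j)$ is nondecreasing in $j$. Hence so is $F_{j-1}/F_j$, which is the stated condition.

Put $r_j=(F_{j-1}/F_j)^{1/2}$ for $j\ge2$, and $r_1=r_2$. Define $w$ on $N=2n$ states by $W_{2j}=F_j$ and $W_{2j-1}=r_jF_j$. The successive values of $1-h_i=W_{i-1}/W_i$ are

$$0,\ r_1,\ r_2,\ r_2,\ r_3,\ r_3,\ \dots,\ r_n,\ r_n.$$

They are nondecreasing and less than 1. Thus $w$ is positive, it projects to $p$, and Lemma 1 applies. The sampler (2.1) is $K=L_0L_1$, and every row of $K^{2n-1}=L_0L_1\cdots L_{2N-3}$ equals $w$.

For uniform $p$ we may instead take $w$ uniform. Then $h_i=1/i$, and (2.2) gives (2.4). □

No lift can be stationary from every state in fewer than $n-1$ steps, since it must be able to cross the path. Two copies are also necessary when $n\ge3$. Indeed, a 1-lift of a path is reversible and hence diagonalizable, so it could be exact only if all its rows were equal to $p$.

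For $n=3$, where (1.1) equals $2-\sqrt3$, the choice (2.4) gives

$$K=\frac1{60}\begin{bmatrix}30&30&0&0&0&0\\10&10&10&30&0&0\\20&20&5&15&0&0\\0&0&9&3&8&40\\0&0&36&12&2&10\\0&0&0&0&50&10\end{bmatrix}.$$

From state 1, the distributions at times $1,\dots,5$, multiplied by 60, are

$$(30,30,0,0,0,0),\quad(20,20,5,15,0,0),\quad(15,15,6,12,2,10),$$
$$(12,12,6,10,10,10),\quad(10,10,10,10,10,10).$$

## 3. The optimization problem on a general graph

Lemma 1 requires regularly varying masses. For arbitrary targets we start from the chain with one state and split off new states one at a time. The operation is the state splitting of symbolic dynamics [19], arranged so as to control masses and locality.

### 3.1. Splitting a state

The *outflow* of a state $r$ is $w(r)(1-K(r,r))$. By stationarity it equals the flow into $r$ from the other states. We say that $x$ *leads to* $y$ if $K(x,y)>0$, and that two states are *linked* if one leads to the other.

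**Lemma 2.** *Let $K$ be exact on $\mathcal X$, with positive stationary distribution $w$. Let $r$ have mass $M$ and outflow $\varphi$, and let $0<a<M$. Then $r$ can be replaced by states $c$ and $r'$ of stationary masses $a$ and $M-a$ so that the new matrix $K'$ is exact and the following hold.*

1. *The masses and transition probabilities within $\mathcal X\setminus\{r\}$ are unchanged. A state of this set leads to $c$ or $r'$ only if it led to $r$. Likewise, $c$ or $r'$ leads to it only if $r$ did.*
2. *The outflow of $r'$ is at most $\max(\varphi,a)$.*
3. *If $a\ge\varphi$, we may require either one of the following: no state of $\mathcal X\setminus\{r\}$ leads to $r'$, or $r'$ leads to no state of $\mathcal X\setminus\{r\}$.*

**Proof.** Set

$$(\theta,\delta)=\begin{cases}(a/\varphi,\ 0),&a<\varphi,\\ (1,\ (a-\varphi)/M),&a\ge\varphi.\end{cases}$$

For $x,y\in\mathcal X\setminus\{r\}$ and $z\in\{c,r'\}$, define

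$$\begin{aligned}
K'(x,y)&=K(x,y),&K'(x,c)&=\theta K(x,r),&K'(x,r')&=(1-\theta)K(x,r),\\
K'(z,y)&=K(r,y),&K'(z,c)&=\delta,&K'(z,r')&=K(r,r)-\delta.
\end{aligned}$$

The last entry equals $1-\max(\varphi,a)/M\ge0$, so $K'$ is stochastic. Under the proposed masses, $c$ receives $\theta\varphi+\delta M=a$ in one step, and each $y\in\mathcal X\setminus\{r\}$ receives $w(y)$. The remainder $M-a$ goes to $r'$. These masses are therefore stationary.

The rows of $c$ and $r'$ are equal. Let $A$ be $K'$ with this row listed only once, in position $r$. Let $B$ be the zero-one matrix of the map that sends $c,r'$ to $r$ and fixes the other states. Then $K=AB$ and $K'=BA$. Hence $K$ and $K'$ have the same nonzero eigenvalues, with multiplicity, and $K'$ is exact.

Property 1 is immediate. The outflow of $r'$ is $(M-a)\max(\varphi,a)/M$, which gives property 2. If $a\ge\varphi$, then $\theta=1$, which gives the first alternative in property 3.

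For the second alternative, apply the construction to the time reversal $K^*(x,y)=w(y)K(y,x)/w(x)$ and reverse the result. Reversal preserves eigenvalues, masses and outflows, and changes the direction of every transition. □

### 3.2. Application along a walk

In a *walk*, consecutive vertices are equal or adjacent.

**Lemma 3.** *Let $v_1,\dots,v_s$ be a walk visiting every vertex of $G$. Let $0<a_1\le\dots\le a_s$ satisfy*

$$2\sum_{i:\,v_i=v}a_i<p(v)\qquad(v\in V). \tag{3.1}$$

*Let $\nu(v)$ be the number of visits to $v$, and let $a(v)$ be the value of $a_i$ at the last visit. Then $(G,p)$ has an exact lift with at most $2\nu(v)+\lceil p(v)/a(v)\rceil$ states over each $v$.*

**Proof.** Begin with a single state of mass 1 and outflow 0, called the reservoir. We apply Lemma 2 repeatedly to the reservoir, always taking $r'$ as the new reservoir.

At stage $i$, split off a state of mass $a_i$ using the first alternative in property 3. Then split off another of mass $a_i$ using the second alternative. If $i<s$ and this is the last visit to $v_i$, split off further states, each of mass at most $a_i$, to bring the total assigned to $v_i$ up to $p(v_i)$. At most $\lceil p(v_i)/a_i\rceil$ further states are needed. All states split off at stage $i$ are placed over $v_i$. After stage $s$, place the reservoir over $v_s$.

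These operations are allowed. By (3.1), the mass split off for a vertex $v$ never exceeds $p(v)$, and that for $v_s$ stays strictly below $p(v_s)$. So the reservoir retains positive mass. By property 2 and the monotonicity of $(a_i)$, its outflow is at most $a_i$ throughout stage $i$. So property 3 is available.

The resulting matrix is exact, has marginal $p$, and has the stated number of states. It remains to check locality.

After the first split of stage $i$, no state from an earlier stage leads to the reservoir. After the second, the reservoir leads to no such state. Both facts persist by property 1. Thus, at the end of stage $i$, the reservoir is linked only to itself and to states of that stage.

By property 1 again, a state of stage $i+1$ can be linked to a state of an earlier stage only if that stage is $i$. Every link therefore joins states over equal or adjacent vertices. This includes the links of the final reservoir. □

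We now choose the walk. Write $R=\max p/\min p$, and fix a vertex $o$ at which $p$ is largest. For a spanning tree $T$, let $b_T(v)$ be the minimum of $p$ on the path in $T$ from $v$ to $o$, endpoints included. Define

$$D_T=\max_v\frac{p(v)}{b_T(v)},$$

so that $1\le D_T\le R$. Let $\Delta_T$ be the maximum degree of $T$, and put $\Delta^*=\min_T\Delta_T$.

**Theorem 2.** *For every connected graph $G$, positive target $p$ and spanning tree $T$,*

$$m(G,p)\le(\Delta_T+1)(8D_T+2\log_2R+5). \tag{3.2}$$

*In particular, $m(G,p)\le30\Delta^*R$. If $p$ is uniform, there is a doubly stochastic $2\Delta^*$-lift that is stationary after $2\Delta^*n-1$ steps from every state.*

**Proof.** Let $J=\lceil\log_2R\rceil$, and for $0\le j\le J$ put

$$V_j=\{v:\ b_T(v)\ge2^{-j}p(o)\}.$$

These sets increase to $V_J=V$, and each induces a subtree containing $o$. The closed walk from $o$ that traverses each edge of this subtree twice visits each vertex at most $\Delta_T+1$ times. Concatenate these walks in the order $j=J,J-1,\dots,0$. Along the walk for $V_j$, take

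$$a_i=\frac{2^{-j}p(o)}{4(\Delta_T+1)}.$$

This sequence is nondecreasing. If $j(v)$ is the least $j$ with $v\in V_j$, then

$$2\sum_{i:\,v_i=v}a_i\le\frac12\sum_{j=j(v)}^J2^{-j}p(o)<2^{-j(v)}p(o)\le b_T(v)\le p(v),$$

so (3.1) holds. Also $b_T(v)\le2^{1-j(v)}p(o)$, which gives $p(v)/a(v)\le8(\Delta_T+1)D_T$. Since $\nu(v)\le(\Delta_T+1)(\log_2R+2)$, Lemma 3 yields (3.2). The bound $30\Delta^*R$ follows because $D_T$, $\log_2R$ and 1 are all at most $R$.

For uniform $p$, take the closed walk around a tree with $\Delta_T=\Delta^*$ and omit its final vertex. Each vertex then occurs as often as its degree in $T$. Insert consecutive repetitions until each occurs exactly $\Delta^*$ times. Regard the resulting walk as a path with $\Delta^*n$ sites, and run on it the sampler (2.4). □

Let $b^*(v)$ be the largest value of $\min p$ along a path of $G$ from $v$ to $o$, and call $D^*=\max_vp(v)/b^*(v)$ the *depth* of the target. A maximum spanning tree for the edge weights $\min(p(u),p(v))$ contains a path of largest bottleneck between any two vertices. For this tree, $D_T=D^*$.

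If the nonempty superlevel sets of $p$ are connected, then $D^*=1$. Every such target on a graph of maximum degree $\Delta$ therefore has an exact lift with $O(\Delta\log 2R)$ copies per vertex.

## 4. The optimization problem with few copies

An exact matrix satisfies $\operatorname{tr}K^t=1$ for every $t\ge1$. A small set in which the chain stays for a long time already accounts, on average, for almost all of this trace. We show that there is no room for two such sets, and then look for them in the graph.

### 4.1. Two sets that are hard to leave

For a nonempty set $A$ of states, write

$$\Phi(A)=\frac1{w(A)}\sum_{x\in A,\ y\notin A}w(x)K(x,y).$$

Mehta and Schulman [16] bound the spectral gap by the edge expansion, with a loss proportional to the total number of states in the doubly stochastic case. We need a local bound, whose loss depends mainly on the sizes of the sets concerned.

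**Lemma 4.** *Let $K$ be a stochastic matrix of order $N$ with positive stationary distribution $w$. Let $A,B$ be disjoint nonempty sets with $\Phi(A),\Phi(B)\le\varepsilon$, where $\varepsilon>0$. Put $N_0=|A|+|B|$. Then*

$$1-\rho^R(K)\le32\,\varepsilon N_0\ln(2N).$$

*If $K$ is exact, then $\varepsilon N_0\ge1/4$.*

**Proof.** Let $K_A$ be the principal submatrix on $A$, and start the chain from $w$ conditioned on $A$. By stationarity and a union bound, it stays in $A$ through time $t$ with probability at least $1-\varepsilon t$.

For a positive integer $\tau$ and $x,y\in A$, decomposition at the first visit to $x$ gives

$$\sum_{t=0}^{\tau-1}K_A^t(y,x)\le\sum_{t=0}^{\tau-1}K_A^t(x,x).$$

Sum over $x$, average over $y$, and add the corresponding inequality for $B$. We obtain

$$\sum_{t=0}^{\tau-1}\bigl(\operatorname{tr}K_A^t+\operatorname{tr}K_B^t\bigr)\ge2\tau-\varepsilon\tau(\tau-1). \tag{4.1}$$

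Each summand on the left is at most $N_0$. It is also at most $\operatorname{tr}K^t$, because $A$ and $B$ are disjoint.

Suppose that $K$ is exact. The left side of (4.1) is then at most $N_0+\tau-1$. For $\tau=\lceil1/(2\varepsilon)\rceil$ the right side is at least $3\tau/2$. Hence $N_0\ge\tau/2\ge1/(4\varepsilon)$.

In general we may assume $\gamma=1-\rho^R(K)>0$. Put

$$t_0=\lceil\gamma^{-1}\ln(2N)\rceil\le2\gamma^{-1}\ln(2N).$$

For $t\ge t_0$ we have $\operatorname{tr}K^t\le1+Ne^{-\gamma t}\le3/2$. Taking $\tau=\lceil1/(4\varepsilon)\rceil$ in (4.1) gives $N_0t_0+3\tau/2\ge7\tau/4$. Thus $N_0t_0\ge1/(16\varepsilon)$, and the bound on $\gamma$ follows. □

### 4.2. Application to graphs

The following theorem of Win supplies the two sets.

**Proposition 1** [20]. *Let $G$ be connected and let $d\ge3$ be an integer. If $G-S$ has at most $(d-2)|S|+2$ components for every $S\subseteq V$, then $G$ has a spanning tree of maximum degree at most $d$.*

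We can now prove our main result.

**Theorem 3.** *Let $G$ be a connected graph with $n\ge2$ vertices, and let $\Delta^*$ be the smallest maximum degree of a spanning tree of $G$. For the uniform target,*

$$\frac{\Delta^*-3}{32\log_2(2n)}\le m(G,p)\le2\Delta^*. \tag{4.2}$$

*For any positive target with ratio $R$ and depth $D^*$,*

$$\max\left\{\frac{\Delta^*-3}{32R\log_2(2n)},\ \frac{D^*}{4n^2}\right\}\le m(G,p)\le30\Delta^*R. \tag{4.3}$$

*Moreover, if $\Delta^*\ge4$, every $k$-lift $K$ of $(G,p)$ satisfies*

$$1-\rho^R(K)\le\frac{256\,kR\log_2(2n)\ln(2kn)}{\Delta^*-3}. \tag{4.4}$$

**Proof.** The upper bounds on $m$ are in Theorem 2. Let $K$ be a $k$-lift, and put $L=\log_2(2n)$.

We first prove (4.4) and the lower bounds involving $\Delta^*$. They are trivial if $\Delta^*-3\le L$, so assume otherwise. Proposition 1, with $d=\Delta^*-1$, gives a set $S$ such that $G-S$ has more than $(\Delta^*-3)|S|+2$ components. This set is nonempty because $G$ is connected.

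The sizes of the components fall into at most $L$ dyadic intervals. For some $s$, therefore, the number $q$ of components with size in $[s,2s)$ satisfies

$$q\ge\frac{(\Delta^*-3)|S|}{L}>1.$$

All stationary flow out of the states over these components enters states over $S$. Its total is thus at most $|S|\max p$. The two smallest of the $q$ flows are each at most

$$\frac{|S|\max p}{q-1}\le\frac{2L\max p}{\Delta^*-3}.$$

Let $A$ and $B$ be the sets of states over the corresponding components. Each has mass at least $s\min p$. Lemma 4 applies with

$$\varepsilon=\frac{2RL}{s(\Delta^*-3)},\qquad N_0\le4ks,\qquad N\le kn.$$

Since $\varepsilon N_0\le8kRL/(\Delta^*-3)$, we get (4.4). If $K$ is exact, we get $k\ge(\Delta^*-3)/(32RL)$.

For the bound involving $D^*$ we may assume $D^*>1$. Choose $v$ with $p(v)=D^*b^*(v)$, and write $b=b^*(v)$. By the definition of $b^*$, the vertices $v$ and $o$ lie in different components of the subgraph induced by $\{p>b\}$. Both components have mass at least $p(v)$. Flow out of either one enters $\{p\le b\}$, a set of mass at most $nb$. Lemma 4 applies with $\varepsilon=n/D^*$ and $N_0\le kn$, so exactness requires $k\ge D^*/(4n^2)$. □

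As an illustration, let $G$ be a star with $\Delta\ge2$ leaves, each $R$ times as heavy as the center. The total flow out of the leaves is at most the mass of the center. Hence two of the leaves have $\Phi\le1/((\Delta-1)R)$, and Lemma 4 with $N_0\le2k$ gives

$$\tfrac18(\Delta-1)R\le m(G,p)\le30\Delta R.$$

The upper bounds in (4.2) and (4.3) are therefore best possible, up to absolute constants, as functions of $\Delta^*$ and $R$. We do not know whether the logarithm in (4.2), or the term $\log_2R$ in (3.2), can be removed.

## 5. The continuous-time optimization problem

The continuous counterpart of the sampler moves at velocity $\pm1$ and reverses at a rate depending on its state. We consider it first on the line and then on the circle.

### 5.1. The zig-zag process

Let $p$ be a positive $C^1$ density on $\mathbb R$ whose distribution function $F$ is log-concave, as it is whenever $p$ is log-concave. Then $h=p/F$ is nonincreasing. Since $\int_z^\infty h=-\ln F(z)$ is finite, $h$ tends to zero at $+\infty$.

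Let $(X_t,\Theta_t)$ denote position and velocity, with reversal rates

$$h(X_t)\quad\text{if }\Theta_t=-1,\qquad -\frac{h'(X_t)}{h(X_t)}\quad\text{if }\Theta_t=+1. \tag{5.1}$$

The second rate minus the first is $-p'/p$. This is therefore a zig-zag process for $p$ in the sense of [3], with a position-dependent refreshment rate. The spectrum without refreshment, and its perturbation by a small refreshment rate, are analyzed in [4].

**Theorem 4.** *Under these assumptions on $p$, start the process (5.1) at $x$ with either velocity. For all $t>0$ and $y\ge x$, the total variation distance between the law of $(X_t,\Theta_t)$ and $p\otimes\mathrm{Unif}\{\pm1\}$ is at most*

$$1-F(y)+\frac{h(y)}{h(x)}+F(2y-x-t). \tag{5.2}$$

*For the standard Gaussian, it is at most $C_x\,e^{-(t+x)^2/18}$ when $t>2|x|$, where $C_x$ depends only on $x$.*

**Proof.** We use a moving-maximum construction of the kind familiar in extreme value theory. Take a Poisson process of points $(s,u)\in\mathbb R^2$ with intensity $-h'(u)\,ds\,du$. Attach to each point the tent

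$$T_{s,u}(t)=\min(t-2s,\ 2s+2u-t),$$

which peaks at height $u$ at time $2s+u$. Let $Z_t$ be the supremum of all the tents.

The mean number of tents above $z$ at time $t$ is

$$\int_z^\infty(u-z)(-h'(u))\,du=\int_z^\infty h=-\ln F(z).$$

Hence $Z_t$ has distribution function $F$. Since the tents are 1-Lipschitz, $Z$ is locally a maximum of finitely many of them, and at any fixed time it almost surely has slope $\pm1$. The Poisson process of peaks is invariant under reflection of time about $t$. So $(Z_t,Z_t')$ has law $p\otimes\mathrm{Unif}\{\pm1\}$.

Next we construct $X$. Put $s_0=-x/2$. If the initial velocity is $-1$, let $u_0=x$. Otherwise choose $u_0$ independently, with $\Pr(u_0>u)=h(u)/h(x)$ for $u\ge x$. For $t\ge0$, let $X_t$ be the maximum of $T_{s_0,u_0}(t)$ and the tents with $s>s_0$. Then $X_0=x$.

To identify the law of $X$, consider the clock $s(t)=(t-X_t)/2$. It starts at $s_0$, runs at unit speed during descents, and stands still during ascents. A tent with $s>s(t)$ lies strictly below $X$ up to time $t$. When the clock reaches a point $(s,u)$, the line $t-2s$ passes through $X_t$, and there are two cases. If $u\le X_t$, the tent has already peaked and never rises above $X$. If $u>X_t$, the path turns, climbs this tent to height $u$, and starts a new descent.

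By the strong Markov property of the Poisson process in $s$, descents thus end at rate $h(X_t)$. An ascent from $z$ passes $u\ge z$ with probability $h(u)/h(z)$, so ascents end at rate $-h'/h$. These are the rates (5.1).

Finally, let $\mathcal E$ be the event that $u_0\le y$ and that no Poisson point with $s\le s_0$ has $s+u>s_0+y$. The mean number of such points is

$$\int_{-\infty}^{s_0}h(y+s_0-s)\,ds=-\ln F(y).$$

Therefore $\Pr(\mathcal E^c)\le1-F(y)+h(y)/h(x)$. On $\mathcal E$, every tent used by only one of $X$ and $Z$ is at most $2y-x-t$ at time $t$. If also $Z_t>2y-x-t$, the two paths coincide near $t$. The coupling inequality gives (5.2).

For the Gaussian take $y=(t+x)/3$. Then $y\ge\max(x,0)$ and $2y-x-t=-y$, so each term of (5.2) is $O_x(e^{-y^2/2})$. □

### 5.2. The Goldstein–Taylor model

On the circle $\mathbb R/\mathbb Z$, with uniform target and bounded reversal rate $\sigma(x)\ge0$, the total density $\varrho$ and the current $j$ satisfy

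$$\partial_t\varrho=-\partial_xj,\qquad\partial_tj=-\partial_x\varrho-2\sigma j. \tag{5.3}$$

The generator has compact resolvent on $L^2$ and is dissipative. Its spectrum therefore consists of eigenvalues with $\operatorname{Re}\lambda\le0$. If $\int\sigma>0$, its kernel consists of the constant densities with zero current.

The best constant rate gives spectral gap $2\pi$. Theorem 3 of [11], rescaled to this circle, asserts that no bounded $\sigma$ does better. We test this against the rates that Castro and Cox [8] used for a string with fixed ends:

$$\sigma_\varepsilon(x)=\frac1{x+\varepsilon},\qquad0\le x<1.$$

**Theorem 5.** *For every $\Gamma>0$ and all sufficiently small $\varepsilon>0$, the generator of (5.3) with $\sigma=\sigma_\varepsilon$ has no eigenvalue $\lambda\ne0$ with $\operatorname{Re}\lambda\ge-\Gamma$. The supremum of the spectral gap over bounded rates is therefore infinite.*

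**Proof.** Suppose that $\lambda\ne0$ is an eigenvalue with $-\Gamma\le\operatorname{Re}\lambda\le0$. Then

$$j''=\lambda(\lambda+2\sigma_\varepsilon)j$$

has a nonzero solution with $j$ and $j'$ periodic. Two solutions with Wronskian 1 are $f(x)=(x+\varepsilon)e^{\lambda x}$ and $f(x)\int_0^xf^{-2}$. Hence the monodromy matrix has determinant 1 and trace

$$\frac{f(1)}{f(0)}+\frac{f(0)}{f(1)}+\bigl(f(0)f'(1)-f'(0)f(1)\bigr)\int_0^1f^{-2}.$$

The coefficient of the integral is $-e^\lambda$. A periodic solution requires the trace to be 2. Multiplying this equation by $e^{-\lambda}$ and rearranging gives

$$I(\lambda):=\int_0^1\frac{1-e^{-2\lambda x}}{(x+\varepsilon)^2}\,dx=\frac{\varepsilon}{1+\varepsilon}(1-e^{-2\lambda})-2(1-e^{-\lambda}).$$

Writing $C$ for constants that depend only on $\Gamma$, we conclude that

$$|I(\lambda)|\le C\min(1,|\lambda|). \tag{5.4}$$

Put $\Lambda=\ln(1/\varepsilon)$. We show that (5.4) fails when $\Lambda$ is large.

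Suppose first that $|\lambda|\le\Lambda^2$. Integration by parts gives

$$\frac{I(\lambda)}{2\lambda}=\int_0^1e^{-2\lambda x}\left(\frac1{x+\varepsilon}-\frac1{1+\varepsilon}\right)dx.$$

On $[0,\Lambda^{-2}]$ we have $|e^{-2\lambda x}-1|\le C|\lambda|x$. This interval therefore contributes $\ln(1+\Lambda^{-2}/\varepsilon)+O(1)$. The rest of the integral has modulus at most $C\ln\Lambda$. Thus $|I(\lambda)|\ge2|\lambda|(\Lambda-C\ln\Lambda)$, contradicting (5.4).

Suppose next that $|\lambda|>\Lambda^2$. Then $\omega=\operatorname{Im}\lambda$ satisfies $|\omega|\ge\Lambda^2/2$. On $[0,1]$,

$$\operatorname{Re}(1-e^{-2\lambda x})\ge(1-\cos2\omega x)-Cx.$$

The term $-Cx$ contributes at least $-C\Lambda$ to $\operatorname{Re}I(\lambda)$. The other term is nonnegative, so we may restrict its integral to $x+\varepsilon\ge\eta$, where $\eta=4\Lambda^{-2}>\varepsilon$. By the second mean value theorem,

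$$\int_{\eta-\varepsilon}^1\frac{1-\cos2\omega x}{(x+\varepsilon)^2}\,dx\ge\frac1\eta-1-\frac1{|\omega|\eta^2}\ge\frac{\Lambda^2}8-1.$$

Hence $\operatorname{Re}I(\lambda)\ge\Lambda^2/8-C\Lambda$, again contradicting (5.4). □

The conflict with [11] can be traced to one step in the proof of its Proposition 15. (We refer to the arXiv version dated April 12, 2021.) There, the second eigenvalue of a Schrödinger operator is concluded to be nonpositive because its quadratic form is nonpositive on each of two linearly independent functions. The min–max principle requires the form to be nonpositive on their whole span.

## References

[1] O. Angel, A.E. Holroyd, Perfect shuffling by lazy swaps, Electron. Commun. Probab. 23 (2018) 1–11.

[2] S. Apers, A. Sarlette, F. Ticozzi, Characterizing limits and opportunities in speeding up Markov chain mixing, Stochastic Process. Appl. 136 (2021) 145–191; see also arXiv:1705.08253.

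[3] J. Bierkens, G. Roberts, A piecewise deterministic scaling limit of lifted Metropolis–Hastings in the Curie–Weiss model, Ann. Appl. Probab. 27 (2017) 846–882.

[4] J. Bierkens, S.M. Verduyn Lunel, Spectral analysis of the zigzag process, arXiv:1905.01691.

[5] S. Boyd, P. Diaconis, J. Sun, L. Xiao, Fastest mixing Markov chain on a path, Amer. Math. Monthly 113 (2006) 70–74.

[6] S. Boyd, P. Diaconis, L. Xiao, Fastest mixing Markov chain on a graph, SIAM Rev. 46 (2004) 667–689.

[7] I. Brosh, Y. Gerchak, Markov chains with finite convergence time, Stochastic Process. Appl. 7 (1978) 247–253.

[8] C. Castro, S.J. Cox, Achieving arbitrarily large decay in the damped wave equation, SIAM J. Control Optim. 39 (2001) 1748–1755.

[9] F. Chen, L. Lovász, I. Pak, Lifting Markov chains to speed up mixing, in: Proc. 31st ACM Sympos. Theory Comput., 1999, pp. 275–281.

[10] P. Diaconis, S. Holmes, R.M. Neal, Analysis of a nonreversible Markov chain sampler, Ann. Appl. Probab. 10 (2000) 726–752.

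[11] H. Dietert, J. Evans, Finding the jump rate for fastest decay in the Goldstein–Taylor model, arXiv:2103.10064.

[12] P. Freitas, N. Hefti, P. Siegl, The damped wave equation with singular damping, arXiv:2002.03440.

[13] K.K. Gade, M.L. Overton, Optimizing the asymptotic convergence rate of the Diaconis–Holmes–Neal sampler, Adv. in Appl. Math. 38 (2007) 382–403.

[14] E. Ishiwata, Y. Muroya, Improved SOR method with orderings and direct methods, Japan J. Indust. Appl. Math. 16 (1999) 175–193.

[15] J.M. Hendrickx, R.M. Jungers, A. Olshevsky, G. Vankeerberghen, Graph diameter, eigenvalues, and minimum-time consensus, Automatica 50 (2014) 635–640.

[16] J.C. Mehta, L.J. Schulman, Edge expansion and spectral gap of nonnegative matrices, arXiv:1909.12497.

[17] S. Olesker-Taylor, L. Zanetti, Geometric bounds on the fastest mixing Markov chain, Probab. Theory Related Fields (2024), doi:10.1007/s00440-023-01257-x.

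[18] G. Robichon, C. Monthus, W. Krauth, Markov chains at the onset of non-reversibility, arXiv:2609.05183.

[19] R.F. Williams, Classification of subshifts of finite type, Ann. of Math. 98 (1973) 120–153.

[20] S. Win, On a connection between the existence of $k$-trees and the toughness of a graph, Graphs Combin. 5 (1989) 201–205.
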